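\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{propty}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Can Data Collection End the Trade-Off Between Fairness and Accuracy?\\
A Perspective Using Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data distribution is \emph{ideal} if the most accurate classifier on it is exactly fair, whatever the misclassification costs. Ideal distributions have mostly been treated as hypothetical replacements for biased data. We determine when one can be produced by taking further measurements of each individual, with no information discarded. Each group has its own finite menu of noisy, repeatable, continuous measurements. For binary labels, the trade-off can always be removed exactly. Moreover, at every level of accuracy, the expected cost exceeds that of the best procedure with no fairness requirement by at most a constant. For three or more labels the answer changes. The Kullback-Leibler divergences of a group's measurements span one cone for each label, and the trade-off can be removed from every dataset if and only if the groups' cones meet. It can be removed at finite expected cost if and only if all their translates meet, and a linear program then gives the optimal cost. When the cones do not meet, more accurate data are necessarily less fair: at error probability $\eps$, the least multiplicative disparity between the groups' optimal scores is $\eps^{-\gamma+o(1)}$, for an explicit $\gamma>0$.
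\end{abstract}

\section{Introduction}

Dutta et al.~\cite{dutta} attribute the trade-off between fairness and accuracy to features that say less about one group than about another. They prove that ideal distributions without a trade-off exist, and that any informative new feature raises the Chernoff information of a group. The first result concerns data that we do not have. The second shows that data we can collect will reduce the trade-off. Between them lies the question studied here:
\begin{center}
\textit{Can collecting data remove the trade-off altogether, and at what cost?}
\end{center}

We ask that the Bayes optimal score, computed from \emph{everything that was collected}, satisfy equalized odds~\cite{hardt} exactly. Equivalently, a user who minimizes any cost-sensitive risk on the data is fair without trying to be. This is the definition of an ideal distribution in~\cite{sharma}. Adding noise to one group's data, or deleting part of it, is not allowed, since giving up available accuracy is the trade-off itself. The collector may only choose what to measure next and when to stop.

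The requirement is an equality between probability distributions. Matching Chernoff information or error rates meets finitely many of its infinitely many constraints. Measuring everyone up to the same confidence level also fails in general, because different groups overshoot that level differently. We obtain the following results, for any number of groups and labels.

\begin{itemize}[leftmargin=*]
\item \textit{A criterion for removing the trade-off:} Each group has, for each label, a \emph{separability cone} spanned by the Kullback-Leibler (KL) divergence vectors of its measurements. Every dataset can be extended to an ideal one if and only if these cones meet (Theorem~\ref{thm:exist}). They always meet for binary labels. When they do not meet, the only ideal way to collect data from scratch is to collect none.

\item \textit{The cost of removing it:} Finite expected cost suffices for every dataset if and only if the cones still meet after arbitrary translations, and the optimal cost is then given by a linear program (Theorem~\ref{thm:cost}). For binary labels, exact fairness costs only a bounded expected number of extra measurements, however small the required error.

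\item \textit{The size of the trade-off when it cannot be removed:} If the cones do not meet, the disparity between the groups' scores must grow as a power of the inverse error probability. We find the exact exponent (Theorem~\ref{thm:limit}).

\item \textit{Numerical example:} We give two groups with equal Chernoff information for which no amount of data removes the trade-off, and a change of menu that does remove it.
\end{itemize}

\textbf{Related Work:} Sharma et al.~\cite{sharma} strengthen the ideal distributions of~\cite{dutta} from error exponents to exact fairness, and compute the nearest ideal distribution within parametric families. They alter the distribution directly, whereas we may only observe more. Fairness through additional information is studied in~\cite{chen,garg,noriega}. In particular, Noriega-Campero et al.~\cite{noriega} show empirically that group budgets and confidence thresholds can equalize the error rates of one classifier. Cohen et al.~\cite{cohen} study repeated tests, and equalize two groups in a Gaussian model by making the number of tests proportional to the noise variance. That argument relies on the Gaussian form. To our knowledge, no general criterion, cost formula or converse was known for producing ideal distributions by measurement.

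The theory of comparison of experiments asks when one source can simulate another, with fixed sample sizes~\cite{mu,farooq} or sequentially. The closest work is by Li and Liu~\cite{liliu}, who reproduce one experiment exactly from another at a rate given by KL divergences. A simulator reports a degraded version of what it saw, and for this reason simulation is always possible there. Here the complete records must be equivalent, which can be impossible at any cost. Prescribing the law of \emph{one} stopped process is the Skorokhod embedding problem~\cite{rost}; see~\cite{morris,yang} for its use with posterior beliefs. We need a law that several different controlled random walks can all attain. Our proofs use classical tools: the splitting technique for Markov chains~\cite{nummelin}, the sequential procedures of Wald~\cite{wald} and Chernoff~\cite{chernoff}, and the convex function that governs the decay of a random walk's Green function~\cite{ney}.

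\begin{rem}[Setting]
As in~\cite{dutta}, all distributions are known and the protected attribute may be used. The collection of data may be randomized. The final decisions are not.
\end{rem}

\section{Preliminaries}
\label{sec:prelim}

\textbf{Setup:} An individual has a label $Y\in\{1,\dots,k\}$ and a group $Z\in\{0,\dots,m-1\}$, where $k,m\ge2$. Put $d=k-1$. Priors are equal; Remark~\ref{rem:priors} treats unequal ones. We write $\PP^z_y$ and $\E^z_y$ for probability and expectation given $Y=y$ and $Z=z$. The \emph{given data} are features $X$ that have already been observed, and may be empty. Within a group, their laws under different labels have finite KL divergences from one another.

Group $z$ has a finite nonempty menu $\cA_z$ of measurements. We regard the menus as disjoint, since the same examination may behave differently in different groups, and write $\cA$ for their union. Measurement $a$ costs $c_a>0$, and its outcome has law $W_{a,y}$ under label $y$. Measurements may be repeated. Given $(Y,Z)$, all outcomes and $X$ are independent. The log-likelihood ratios of an outcome, their means, and their log-generating function are
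\[
\xi^y_a=\Big(\log\frac{dW_{a,y}}{dW_{a,j}}\Big)_{j\ne y},\qquad
D_{a,y}=\big(\mathrm D(W_{a,y}\|W_{a,j})\big)_{j\ne y},\qquad
\Lambda_{a,y}(u)=\log\E^z_y\,e^{u\cdot\xi^y_a}.
\]
We assume the following for every measurement and label.

(\textbf{A1}) Light Tails: the laws $W_{a,1},\dots,W_{a,k}$ are mutually absolutely continuous, and $\Lambda_{a,y}$ is finite near $0$.

(\textbf{A2}) Continuous Evidence: the sum of some number of independent copies of $\xi^y_a$ has a law with a nonzero absolutely continuous part on $\R^d$.

For example, Gaussian outcomes with a common nonsingular covariance and affinely independent means satisfy both. By (A2), every entry of $D_{a,y}$ is positive. Inequalities between vectors are entrywise, and $\one=(1,\dots,1)$.

\textbf{Schemes and Scores:} A \emph{scheme} consists of one policy for each group. Using $X$, earlier outcomes and independent coins, a policy either takes a measurement from the group's menu or stops. The number $N$ of measurements must be almost surely finite under every label. The \emph{record} contains $X$, all outcomes and all coins. The \emph{score} $\eta=(\eta_1,\dots,\eta_k)$ is the posterior law of $Y$ given the record and the group. For each $y$, the score is in one-to-one correspondence with the \emph{evidence}
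\[
L^y=\big(\log(\eta_y/\eta_j)\big)_{j\ne y}\in\R^d .
\]
The evidence equals the contribution $L^y_0$ of $X$ plus one increment $\xi^y_a$ for each measurement taken. We write $L^y_t$ for its value after $t$ measurements.

Let $\hat Y=\arg\max_y\eta_y$. The \emph{error} of a scheme is $\max_{y,z}\PP^z_y(\hat Y\ne y)$. A scheme has \emph{margin} $M$ if it always stops with $L^{\hat Y}\ge M\one$. Its error is then at most $de^{-M}$ (Appendix~\ref{app:background}).

\begin{defn}
A scheme is \emph{ideal} if, for every $y$, the law of $\eta$ under $\PP^z_y$ is the same for all groups $z$.
\end{defn}

\begin{lem}[No Trade-Off]
\label{lem:ideal}
The following are equivalent: (i) the scheme is ideal; (ii) for every real $k\times k$ cost matrix, some Bayes optimal classifier on the record satisfies equalized odds; (iii) for every such matrix, some Bayes optimal classifier satisfies equal opportunity, i.e., each label has the same true positive rate in all groups.
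\end{lem}

\textbf{Goals:} We want to know when ideal schemes exist, how cheap they can be at error $\eps$, and how close to ideal a scheme can be when none exists. Constants in $O(\cdot)$ depend on the menus, the costs and the given data, but not on $\eps$.

\section{Main Results}

\subsection{Separability Cones: When Data Collection Removes the Trade-Off}
\label{sec:exist}

Under label $y$, measurement $a$ moves the evidence by $D_{a,y}$ on average. A short vector can be compensated by repetition, so only its direction should matter.

\begin{defn}
The \emph{separability cone} of group $z$ at label $y$ is
\[
K_{z,y}=\Big\{\sum_{a\in\cA_z}w_aD_{a,y}: w_a\ge0\Big\}\subset\R^d .
\]
The cones \emph{meet at $y$} if $\bigcap_zK_{z,y}\ne\{0\}$. They \emph{meet robustly at $y$} if $\bigcap_z(g_z+K_{z,y})\neq\emptyset$ for all $g_0,\dots,g_{m-1}\in\R^d$.
\end{defn}

Cones that meet robustly also meet, and both conditions can be checked by linear programming (Property~\ref{p:cones}). For binary labels every cone is $[0,\infty)$, so both conditions always hold.

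\begin{thm}[Realizing Ideal Distributions]
\label{thm:exist}
The following are equivalent.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The cones meet at every label.
\item For all given data and every $M>0$, there is an ideal scheme with margin $M$.
\item With empty given data, there is an ideal scheme that takes a measurement with positive probability.
\end{enumerate}
In particular, all three statements hold for binary labels.
\end{thm}

The proof is in Appendix~\ref{app:exist}. If the cones meet at $y$, long batches of measurements move all groups' evidence in a common direction. The resulting laws are nearly Gaussian with a common mean, so they share a fixed fraction of their mass, even if their covariances differ. We stop exactly this shared part and repeat on the rest, cycling through the labels. The true label need not be known, because laws of the evidence that agree under one label agree under all. If the cones do not meet, separating them gives exponential supermartingales that no common stopped law can satisfy.

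\begin{rem}[Unequal Base Rates]
\label{rem:priors}
Let the groups have arbitrary base rates, with the ratio of any two within a group below $e^M$. On a scheme with margin $M$, the most accurate classifier is still $\hat Y$. If the scheme is ideal, this classifier satisfies equalized odds exactly. The calibrated posteriors do differ between groups, as~\cite{kleinberg} requires.
\end{rem}

\begin{rem}[Construct Space]
One may take $Y$ to be a construct with $k$ levels, such as true ability. Let a decision label be drawn from $Y$ with noise independent of the group and the record. An ideal scheme for $Y$ is then ideal for every such label. For these labels the measurements are conditionally dependent, and the Bayes error need not vanish.
\end{rem}

\begin{rem}[Role of Continuity]
Some assumption like (A2) is needed. If the evidence moves in steps $\pm\log2$ for one group and $\pm\log3$ for another, the only value that both can reach from $0$ is $0$.
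\end{rem}

\subsection{The Cost of Ideal Data: Exact Fairness Is Nearly Free for Binary Labels}
\label{sec:cost}

The scheme above may have infinite expected cost. The next result shows when this is unavoidable. Let $\mathrm{Cost}_y$ be the expected cost given $Y=y$, averaged over the groups, and define
\begin{equation}
\label{eq:lp}
\kappa_y=\min\Big\{\frac1m\sum_{a\in\cA}c_aw_a:\ w\ge0,\ x\ge\one,\ \sum_{a\in\cA_z}w_aD_{a,y}=x\text{ for all }z\Big\}.
\end{equation}

\begin{thm}[Optimal Cost]
\label{thm:cost}
\leavevmode
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item An ideal scheme of finite expected cost exists for all given data if and only if the cones meet robustly at every label.
\item In that case, every ideal scheme with error at most $\eps$ has $\mathrm{Cost}_y\ge\kappa_y\log(1/\eps)-O(1)$ as $\eps\to0$. One such scheme has, for all $y$ at once,
\[
\mathrm{Cost}_y\le\kappa_y\log(1/\eps)+O\big(\sqrt{\log(1/\eps)}\big).
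\]
\item For binary labels, there is an ideal scheme with error at most $\eps$ whose expected cost under each $\PP^z_y$ is at most
\[
\Big(\min_{a\in\cA_z}\frac{c_a}{D_{a,y}}\Big)\log(1/\eps)+O(1).
\]
Every scheme with error at most $\eps$, fair or not, costs at least this amount minus $O(1)$ under each $\PP^z_y$.
\end{enumerate}
The schemes constructed in parts 2 and 3 have margin $\log(d/\eps)$.
\end{thm}

If each group in~\eqref{eq:lp} could choose its own $x\ge\one$, we would recover the classical cost of sequential design~\cite{chernoff}. Thus the first-order price of fairness is the price of using a common $x$. The upper bounds follow from a lemma that turns agreement on average into exact agreement.

\begin{lem}[Completion]
\label{lem:complete}
Let the cones meet robustly at every label. There is a constant $C$, depending only on the menus, with the following property. Take any scheme with final evidence $L^y$, any $M\ge0$, and any target points $\tau_y\ge M\one$. Suppose that $V_y=\sum_z\E^z_y|L^y-\tau_y|$ is finite for all $y$. Then the scheme can be continued to an ideal scheme with margin $M$, using at most $C(1+V_y)$ further measurements in expectation under each $\PP^z_y$.
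\end{lem}

The proofs are in Appendix~\ref{app:cost}. For each real individual, the collector simulates one companion from every other group under a guessed label. Measurements, real or simulated, steer the $m$ evidence vectors toward one another. Once they are close, a rejection step makes their laws identical. A wrong guess wastes measurements but does not disturb exactness.

For generic measurements, the conditions of Theorems~\ref{thm:exist} and~\ref{thm:cost} coincide and require enough different \emph{kinds} of measurement.

\begin{prop}[Variety of Measurements]
\label{prop:generic}
Fix $k$, $m$ and the sizes of the menus. For Lebesgue-almost every table $(D_{a,y})$ of positive vectors, the cones meet at a label only if they meet robustly there. They can meet robustly only if $|\cA|>(m-1)(k-1)$.
\end{prop}

In particular, with three or more labels and one kind of measurement per group, the cones generically do not meet.

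\subsection{Fundamental Limits: The Trade-Off That No Amount of Data Removes}
\label{sec:limit}

As the error vanishes, all error rates of $\hat Y$ become close in absolute terms. Following~\cite{dutta}, we compare probabilities on a logarithmic scale. We also allow an additive slack, as in differential privacy, so that the comparison is not driven by events that are rare in every group.

\begin{defn}
The \emph{disparity} $\Delta_\delta$ of a scheme is the infimum of all $\Delta\ge0$ such that
\[
\PP^z_y(\eta\in S)\le e^{\Delta}\,\PP^{z'}_y(\eta\in S)+\delta\qquad\text{for all }y,z,z'\text{ and all Borel sets }S .
\]
\end{defn}

The optimal disparity can be read off from the log-generating functions. Define
\[
\Omega_{z,y}=\{u:\Lambda_{a,y}(u)\le0\text{ for all }a\in\cA_z\},\qquad I_{z,y}(x)=\sup_{u\in\Omega_{z,y}}u\cdot x,
\]
\begin{equation}
\label{eq:gamma}
\gamma=\max_{y,z}\ \min_{x\in K_{z,y},\,x\ge\one}\ \max_{z'}\ I_{z',y}(x).
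\end{equation}
In this subsection we add (\textbf{A3}) Regularity: the log-generating functions of every $\xi^y_a$ and of $L^y_0$ are finite everywhere, and the sets $\Omega_{z,y}$ are bounded. The Gaussian measurements of Section~\ref{sec:prelim} satisfy this.

\begin{thm}[Exact Exponent of the Trade-Off]
\label{thm:limit}
We have $\gamma=0$ if and only if the cones meet at every label. Moreover, as $\eps\to0$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For each fixed $0<\delta<1/(m-1)$, the infimum of $\Delta_\delta$ over all schemes with error at most $\eps$ equals $(\gamma+o(1))\log(1/\eps)$.
\item For every scheme with error at most $\eps$, there is a cost matrix whose Bayes optimal classifiers give some label true positive rates that differ between two groups by a factor of at least $\eps^{-\gamma+o(1)}$. The $o(1)$ does not depend on the scheme.
\end{enumerate}
\end{thm}

No limit is placed on cost. With two groups, $\delta$ may be arbitrarily close to $1$. So if $\gamma>0$, accurate data force the groups' score distributions at some label to total variation distance nearly $1$.

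The proof is in Appendix~\ref{app:limit}. To reach error $e^{-M}$, group $z$ must carry its evidence near $Mx$ for some $x\ge\one$ in its own cone. Group $z'$ can reach that point only with probability about $e^{-MI_{z',y}(x)}$. An optimal scheme has a small fraction of every group attempt to do so.

\section{Numerical Example}

We use unit costs and empty given data.

\begin{eg}[Two Labels]
Take the exam scores of~\cite{dutta}: $\cN(1,1)$ against $\cN(4,1)$ in group $0$, and $\cN(0,1)$ against $\cN(4,1)$ in group $1$.
\end{eg}

The KL divergences are $9/2$ and $8$. By Theorem~\ref{thm:cost}, ideal data need $\frac29\log(1/\eps)+O(1)$ and $\frac18\log(1/\eps)+O(1)$ exams on average. Fixed numbers of exams in the ratio $16:9$ are also ideal here, but cost four times as much to first order. They work only because the two log-generating functions are proportional, which Theorem~\ref{thm:cost} does not need.

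\begin{eg}[Three Labels]
Each group has one measurement, with law $\cN(\mu_y,\mathbf I)$ in $\R^2$. In group $0$ the means form an equilateral triangle of side $2$. In group $1$ they are $\mu_1=(0,0)$, $\mu_2=(2,0)$ and $\mu_3=(0,2)$.
\end{eg}

\textbf{An Irremovable Trade-Off:} The smallest pairwise Chernoff information is $1/2$ in both groups, so their best fixed-sample error exponents agree. However, at label $2$ the cones are the rays through $(2,2)$ and $(2,4)$. By Theorem~\ref{thm:exist}, no scheme that takes a measurement is ideal.

\textbf{Its Exponent:} Here $\xi^y_a\sim\cN(D,\Sigma)$, where $\Sigma$ is the Gram matrix of the vectors $\mu_y-\mu_j$. Hence $\Omega_{z,y}$ is an ellipse, and $I_{z,y}(x)=\|x\|\,\|D\|-\langle x,D\rangle$ in the inner product given by $\Sigma^{-1}$. At label $2$, the matrices are $\left(\begin{smallmatrix}4&2\\2&4\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}4&4\\4&8\end{smallmatrix}\right)$, which give
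\[
I_{0,2}(1,2)=2/\sqrt3-1\approx0.155,\qquad I_{1,2}(1,1)=(\sqrt2-1)/2\approx0.207 .
\]
Label $3$ is symmetric to label $2$, and the cones coincide at label $1$. So $\gamma=(\sqrt2-1)/2$.

\textbf{A Repair:} Give group $1$ two more measurements, obtained by cyclically permuting its means. Each $K_{1,y}$ is now spanned by $(2,4)$ and $(4,2)$, and has $(1,1)$ in its interior. The cones meet robustly, with $\kappa_y=\frac12(\frac12+\frac13)=\frac5{12}$. Note that the new measurements went to the group that was already measured at least as well on every pair of labels.

\section{Discussion}

For binary labels, the ideal distributions sought in~\cite{dutta,sharma} can be realized by measurement, at almost no cost beyond that of accuracy. With more labels, the groups must also be able to tell the labels apart in the same proportions. If they cannot, a larger volume of data does not help and new kinds of measurement are needed. The table of KL divergences shows which case applies.

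Our impossibility results concern the score, or equivalently all cost matrices at once. They do not rule out equalizing one prescribed classifier. Our constructions assume known distributions and repeatable measurements, and they bound the cost in expectation rather than for every individual. Continuous constructs, and the exact exponent of $\Delta_\delta$ at $\delta=0$, are not settled here.

\appendix

\section{Background on Evidence and Cones}
\label{app:background}

For a finite measure, $|\rho|$ is its mass and $\|\cdot\|$ is the total variation norm. For finite measures $\sigma_z$ on $\R^d$, let $\bigwedge_z\sigma_z$ be the measure whose density is the minimum of the densities of their absolutely continuous parts. It lies below each $\sigma_z$, and $\|\bigwedge_z\sigma_z-\bigwedge_z\sigma'_z\|\le\sum_z\|\sigma_z-\sigma'_z\|$.

\subsection{Basic Properties}

\begin{propty}[Change of label]
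\label{p:change}
For each group, let $E_z$ be an event on which its policy stops and which is determined by the record. If the measure $\PP^z_y(E_z,\ \eta\in\cdot)$ is the same for all $z$ for one label $y$, then this holds for every label.
\end{propty}

\begin{proof}
The likelihood ratio of the record gives $\PP^z_j(E_z,\ \eta\in S)=\E^z_y[\eta_j/\eta_y;\ E_z,\ \eta\in S]$.
\end{proof}

The same identity shows that margin $M$ implies $\PP^z_j(\hat Y=y)\le e^{-M}$ for $j\neq y$, and hence error at most $de^{-M}$.

\begin{propty}[Supermartingales and Wald's identity]
\label{p:mart}
Let $h\ge0$ and $\Lambda_{a,y}(u)\le-h$ for all $a\in\cA_z$. Then $\exp\big(u\cdot(L^y_{t\wedge N}-L^y_0)+h(t\wedge N)\big)$ is a supermartingale under $\PP^z_y$. If $\E^z_yN<\infty$ and $N_a$ counts the uses of $a$, then
\begin{equation}
\label{eq:wald}
\E^z_yL^y=\E^z_yL^y_0+\sum_{a\in\cA_z}(\E^z_yN_a)D_{a,y}.
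\end{equation}
\end{propty}

\begin{proof}
Each measurement is chosen before its outcome is seen. Condition on the past for the first claim. For the second, sum the conditional means of the increments; Fubini's theorem applies because $\E^z_yN<\infty$.
\end{proof}

Let $\mathbf e_j$ be a coordinate vector. Distinct laws have Bhattacharyya coefficient less than $1$, so we can fix $\beta>0$ with
\begin{equation}
\label{eq:bhat}
\Lambda_{a,y}(-\mathbf e_j/2)\le-\beta\qquad\text{for all }a,\ y\text{ and }j\ne y .
\end{equation}
A \emph{pilot} of length $n$ repeats one measurement $n$ times and guesses the label by maximum likelihood from these outcomes. By~\eqref{eq:bhat} and Markov's inequality, it errs with probability at most $de^{-\beta n}$. A \emph{batch} with weights $w\ge0$ and size $n$ takes each measurement $a$ of the group $\lceil nw_a\rceil$ times.

\begin{propty}[Batches are nearly Gaussian]
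\label{p:clt}
Let $\xi_a$ be finitely many square-integrable random vectors that satisfy (A2), and let $w\ge0$ be nonzero. Put $x=\sum_aw_a\E\xi_a$ and $\Sigma=\sum_aw_a\operatorname{Cov}\xi_a$. Let $\lambda_n$ be the law of a sum of independent copies, $\lceil nw_a\rceil$ of each $\xi_a$. Then $\Sigma$ is nonsingular, and for every finite measure $\rho$,
\[
\big\|\rho*\lambda_n-|\rho|\,\cN(nx,n\Sigma)\big\|\to0\qquad(n\to\infty).
\]
The convergence is uniform over unit point masses $\rho$ in a bounded set.
\end{propty}

\begin{proof}
By (A2), no $\xi_a$ is supported on a hyperplane. Prohorov's theorem~\cite[Theorem 2.2]{bally} states that standardized sums of i.i.d.\ square-integrable vectors converge to the Gaussian in total variation if and only if some partial sum has an absolutely continuous part. Apply it to each $a$ with $w_a>0$, and recall that convolution does not increase total variation distance. For point masses in a bounded set, $\rho*\lambda_n$ is therefore uniformly within $o(1)$ of a Gaussian with mean $nx+O(1)$ and covariance $n\Sigma+O(1)$. That Gaussian is within $o(1)$ of $\cN(nx,n\Sigma)$. Dominated convergence gives the claim for general $\rho$.
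\end{proof}

Let $\cG=\{(g_z)\in(\R^d)^m:\sum_zg_z=0\}$. Let $\Pi$ be the orthogonal projection onto $\cG$, which subtracts the average of the $m$ blocks from each block. For $a\in\cA_z$, let $b_{a,y}$ be the projection of the vector that has $D_{a,y}$ in block $z$ and zero elsewhere.

\begin{propty}[Linear form of the cone conditions]
\label{p:cones}
The cones meet at $y$ if and only if $\sum_aw_ab_{a,y}=0$ for some nonzero $w\ge0$. They meet robustly at $y$ if and only if every vector of $\cG$ is a nonnegative combination of the $b_{a,y}$. The second condition implies the first.
\end{propty}

\begin{proof}
The vectors $g_z+\sum_{a\in\cA_z}w_aD_{a,y}$ coincide for all $z$ exactly when $\Pi g+\sum_aw_ab_{a,y}=0$. For $g=0$, their common value is nonzero exactly when $w\ne0$, since each $D_{a,y}$ is positive. For the last claim, write some $-b_{a,y}$ as a nonnegative combination.
\end{proof}

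\subsection{Proof of Lemma~\ref{lem:ideal}}

With a fixed rule for ties, a Bayes optimal classifier is the same function of $\eta$ in every group. So (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and take $v\in\R^k$ and $t\in\R$. Let predicting $1$ cost $v_y-t$ when the label is $y$, and let all other predictions cost $0$. Almost surely, a Bayes optimal classifier predicts $1$ if $v\cdot\eta<t$ and does not if $v\cdot\eta>t$. Hence $\PP^z_1(v\cdot\eta<t)$ is the same for all $z$, for all but countably many $t$. By the Cram\'er--Wold theorem, $\eta$ has the same law under every $\PP^z_1$. Property~\ref{p:change} gives (i). \qed

\section{Appendix to Section~\ref{sec:exist}}
\label{app:exist}

Our constructions run in stages $s=1,2,\dots$. Stage $s$ is assigned the label $y\equiv s\pmod k$, regardless of the individual's true label. An individual who has not stopped is \emph{active}. A stage is \emph{balanced} if $\PP^z_y(\text{stop in this stage},\ \eta\in\cdot)$ is the same for all $z$. By Property~\ref{p:change}, it suffices to check this for the assigned label, and it then holds for all labels.

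If all stages before $s$ are balanced, the probability $r_{s,y}$ under $\PP^z_y$ of being active at the start of stage $s$ does not depend on $z$. If it is zero for one label, it is zero for all by absolute continuity, and the construction ends. If all stages are balanced and $r_{s,y}\to0$ for every $y$, we obtain an ideal scheme.

When the cones meet at every label, fix for each $y$ a nonzero $x_y\in\bigcap_zK_{z,y}$, and weights that represent it in each group. All entries of $x_y$ are positive. We call a batch with these weights a \emph{$y$-batch}. Let $\lambda^{z,y}_n$ be the law under $\PP^z_y$ of the increment of $L^y$ in a $y$-batch of size $n$. Let $\Sigma_{z,y}$ be its matrix from Property~\ref{p:clt}. Gaussian densities are positive, so
\begin{equation}
\label{eq:p}
p:=\min_y\Big|\bigwedge_z\cN(0,\Sigma_{z,y})\Big|=\min_y\Big|\bigwedge_z\cN(nx_y,n\Sigma_{z,y})\Big|>0 .
\end{equation}

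\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\textbf{1 implies 2.} Suppose that the stages before $s$ are balanced, and let $y$ be the label of stage $s$. Put $\rho_z=\PP^z_y(\text{active},\ L^y\in\cdot)$ at the start of the stage. Each $\rho_z$ has mass $r_{s,y}$. Give every active individual a $y$-batch of size $n$. Let $\sigma_z=\rho_z*\lambda^{z,y}_n$, and let $\nu$ be the restriction of $\bigwedge_z\sigma_z$ to $\{\ell\ge M\one\}$. This set has probability tending to $1$ under $\cN(nx_y,n\Sigma_{z,y})$. By Property~\ref{p:clt} and~\eqref{eq:p}, we can choose $n$ so that $|\nu|\ge r_{s,y}\,p/2$.

After the batch, an individual of group $z$ stops with probability $(d\nu/d\sigma_z)(L^y)$. Under label $y$, the stopped measure is $\nu$ in every group. So the stage is balanced, and $r_{s+1,y}\le(1-p/2)r_{s,y}$. Each label is assigned to infinitely many stages, so $r_{s,y}\to0$ for all $y$. The scheme is ideal and has margin $M$.

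\textbf{2 implies 3.} With empty given data, a positive margin requires a measurement.

\textbf{3 implies 1.} Suppose that the cones do not meet at $y$. By Property~\ref{p:cones}, the convex hull of the $b_{a,y}$ does not contain $0$. Hence some $u=(u_z)\in\cG$ has $u\cdot b_{a,y}<0$ for all $a$. That is, $\sum_zu_z=0$, and $u_z\cdot D_{a,y}<0$ for $a\in\cA_z$. Since $\Lambda_{a,y}(0)=0$ and $\nabla\Lambda_{a,y}(0)=D_{a,y}$, we may shrink $u$ so that $\Lambda_{a,y}(u_z)\le-h$ for all $z$ and $a\in\cA_z$, with some $h>0$.

Take a scheme as in statement 3. Here $L^y_0=0$, so Property~\ref{p:mart} and Fatou's lemma give $\E^z_y\exp(u_z\cdot L^y+hN)\le1$. Thus $\E^z_ye^{u_z\cdot L^y}\le1$ for every $z$. The inequality is strict for a group that is measured with positive probability. Let $\mu$ be the common law of $L^y$ under label $y$. By the AM-GM inequality,
\[
1=\int\prod_ze^{u_z\cdot\ell/m}\,d\mu(\ell)\le\frac1m\sum_z\int e^{u_z\cdot\ell}\,d\mu(\ell)<1,
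\]
which is a contradiction.
\end{proof}

\section{Appendix to Section~\ref{sec:cost}}
\label{app:cost}

\subsection{Proof of Lemma~\ref{lem:complete}}

All constants in this proof depend only on the menus, and are chosen to work for every label.

\textbf{Step 1: A joint procedure.} Fix $y$, and consider $m$ independent individuals of label $y$, one from each group. Let $\ell=(\ell_z)$ be their current evidence vectors, and call $G=\Pi\ell$ the \emph{gap}. By Property~\ref{p:cones} and compactness, there is $h>0$ such that $\min_av\cdot b_{a,y}\le-h$ for every unit vector $v\in\cG$. Put $R=\max_a\E|\xi^y_a|^2/h$. The procedure consists of rounds of two kinds. Write $G'$ for the gap after a round.

\emph{Steering, when $|G|>R$.} Choose $a$ to minimize $G\cdot b_{a,y}$, and apply it to the individual whose menu contains it. The increment $\zeta=G'-G$ has mean $b_{a,y}$ and satisfies $|\zeta|\le|\xi^y_a|$. The change $U=|G'|-|G|$ satisfies $|U|\le|\xi^y_a|$. By concavity of the square root,
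\[
U\le\frac{G\cdot\zeta}{|G|}+\frac{|\zeta|^2}{2|G|},\qquad\text{so}\qquad\E U\le-h/2 .
\]
By (A1), for all small $\theta>0$,
\[
\E e^{\theta U}\le1-\theta h/2+\theta^2\,\E\big[|\xi^y_a|^2e^{\theta|\xi^y_a|}\big]\le1-\theta h/4 .
\]

\emph{Matching, when $|G|\le R$.} Give everyone a $y$-batch of size $n_*$. Let $\sigma_z$ be $\lambda^{z,y}_{n_*}$ translated by $\ell_z$, and put $\nu=\bigwedge_z\sigma_z$. Each $\ell_z$ is within $R$ of the average of the $\ell_z$. By Property~\ref{p:clt} and~\eqref{eq:p}, one fixed $n_*$ gives $|\nu|\ge p/2$ for all such $\ell$. Individual $z$ raises a flag with probability $d\nu/d\sigma_z$, evaluated at the new evidence. If all $m$ flags are raised, the procedure ends in \emph{success}.

Given the past, the new evidence of individual $z$ on the event of success has law $|\nu|^{m-1}\nu$, which does not depend on $z$. Summing over rounds, we find that for every $t$,
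\begin{equation}
\label{eq:same}
\PP(\text{success within $t$ rounds, final }\ell_z\in\cdot)\quad\text{is the same for all }z .
\end{equation}
Let $T$ be the sum of the norms of all increments in a matching round. Then $|G'|\le|G|+T$, and for small $\theta$,
\[
\E[e^{\theta T};\text{ no success}]\le\E e^{\theta T}-(p/2)^m\le1-\tfrac12(p/2)^m .
\]
We can therefore fix $\theta>0$ and $q<1$ such that $C_1=\max_a\E e^{\theta|\xi^y_a|}$ is finite and each round satisfies $\E[e^{\theta|G'|};\text{ no success}\mid\text{past}]\le qe^{\theta|G|}$. Starting from gap $G_0$, this gives
\begin{equation}
\label{eq:tail}
\PP(\text{no success within $t$ rounds})\le e^{\theta|G_0|}q^t .
\end{equation}

\textbf{Step 2: A stage of size $n$.} Suppose that all earlier stages are balanced, and let $y$ be the label of stage $s$. Let $\rho_z$ be the law of $L^y$ under $\PP^z_y$, conditional on being active at the start of the stage. For an active individual of group $z$, the collector uses coins to simulate a \emph{companion} from each group $z'\ne z$. Companions start independently from $\rho_{z'}$, and their outcomes are drawn from the laws $W_{a,y}$.

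Each of the $m$ individuals first repeats a fixed measurement $n$ times. The joint procedure then runs for at most $Bn$ rounds, where $B$ is fixed below. The real individual stops if the procedure succeeds and his or her own evidence satisfies $L^y\ge M\one$. The stage uses at most $B'n$ real measurements, for a constant $B'$. The simulation uses only coins, so it stays in the record without affecting the score.

If the true label is $y$, then, conditional on being active, the $m$ individuals have the same joint law whichever of them is real. By~\eqref{eq:same}, and since $r_{s,y}$ is common to all groups, the stage is balanced.

Still under label $y$, suppose that all $m$ individuals start within $\beta n$ of $\tau_y$. The gap after the initial repetitions satisfies $\E e^{\theta|G_0|}\le e^{\theta\sqrt m\beta n}C_1^{mn}$. By~\eqref{eq:tail}, we can fix an integer $B$ so that the procedure fails with probability at most $e^{-n}$.

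Let $U_j$ be the increase of coordinate $j$ of the real individual's evidence during the stage. At least $n$ measurements are taken, so Property~\ref{p:mart} and~\eqref{eq:bhat} give $\E e^{-U_j/2}\le e^{-\beta n}$. Hence $\PP(U_j<\beta n)\le e^{-\beta n/2}$. If every $U_j\ge\beta n$, the final evidence is at least $\tau_y\ge M\one$. A union bound over the $m$ starting points now gives
\begin{equation}
\label{eq:rec}
r_{s+1,y}\le e^{-n}+de^{-\beta n/2}+\sum_z\PP^z_y\big(\text{active and }|L^y-\tau_y|>\beta n\text{ at the start of stage }s\big).
\end{equation}

\textbf{Step 3: Summing over stages.} Begin the stages when the original scheme stops, and let $\bar L^y$ be its final evidence. Give stage $s$ the size $n_s=A^s$, for an integer $A\ge2$. At most $B'n_s/(A-1)$ real measurements are taken in the stages before $s$. The sum $T_s$ of the norms of their increments therefore satisfies
\[
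\E^z_ye^{\theta T_s}\le C_1^{B'n_s/(A-1)}\le e^{\theta\beta n_s/4},
\]
once $A$ is fixed large enough. So $\PP^z_y(T_s>\beta n_s/2)\le e^{-\theta\beta n_s/4}$. For $s\equiv y\pmod k$, inequality~\eqref{eq:rec} becomes
\[
r_{s+1,y}\le C_2e^{-n_s/C_2}+\sum_z\PP^z_y\big(|\bar L^y-\tau_y|>\beta n_s/2\big).
\]
For any $v\ge0$, the sum of those $n_s$ with $\beta n_s/2<v$ is at most $4v/\beta$. Therefore
\[
\sum_{s\equiv y}n_s\,r_{s+1,y}\le C_3+4V_y/\beta .
\]
The stages $1,\dots,y$ use at most $B'kA^k$ measurements. The $k$ stages that follow a stage $s\equiv y$ use at most $B'kA^kn_s$, and are entered with probability $r_{s+1,y}$. The expected total under $\PP^z_y$ is at most $B'kA^k(1+C_3+4V_y/\beta)$. Also $r_{s,y}\to0$, so the scheme is ideal, and it has margin $M$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

\textbf{Part 1.} If the cones meet robustly, apply Lemma~\ref{lem:complete} to the scheme that stops at once. Finite KL divergences make $L^y_0$ integrable, so $V_y<\infty$.

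Conversely, fix $y$ and vectors $g_z\in\R^d$. Adding a common vector does not affect whether the sets $g_z+K_{z,y}$ intersect, so assume that all entries $g_{z,j}$ are positive. In group $z$, let $X\sim\cN(0,1)$ under label $y$, and $X\sim\cN(\sqrt{2g_{z,j}},1)$ under label $j\ne y$. Then $\E^z_yL^y_0=g_z$. In an ideal scheme of finite expected cost, the common mean of $L^y$ lies in every $g_z+K_{z,y}$ by~\eqref{eq:wald}.

\textbf{Lower bounds in parts 2 and 3.} We may assume that the expected cost in question is finite. If the error is at most $\eps$, then $\PP^z_y(\hat Y=y)\ge1-\eps$ and $\PP^z_j(\hat Y=y)\le\eps$ for $j\ne y$. The data-processing inequality gives
\begin{equation}
\label{eq:dpi}
\E^z_yL^y_j\ge(1-\eps)\log(1/\eps)-\log2\ge\log(1/\eps)-2 .
\end{equation}
For binary labels, \eqref{eq:wald} and~\eqref{eq:dpi} give the lower bound of part 3.

For part 2, let $x$ be the common mean of $L^y$ and $g_z=\E^z_yL^y_0$. Put $w_a=\E^z_yN_a$ for $a\in\cA_z$. By robustness, there are $w'\ge0$ and $x'$, independent of $\eps$, such that $-g_z+\sum_{a\in\cA_z}w'_aD_{a,y}=x'$ for all $z$. Adding this to~\eqref{eq:wald} gives
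\[
\sum_{a\in\cA_z}(w_a+w'_a)D_{a,y}=x+x'\ge\big(\log(1/\eps)-O(1)\big)\one\qquad\text{for all }z .
\]
After rescaling, $w+w'$ is feasible in~\eqref{eq:lp}. The lower bound follows.

\textbf{Upper bound in part 2.} Put $M=\log(d/\eps)$, and let $(w^y,x^y)$ solve~\eqref{eq:lp}. Run a pilot of length $\lceil\sqrt M\rceil$. If it guesses $j$, take the batch with weights $w^j$ and size $M$. Set $\tau_y=Mx^y$.

Under label $y$, the given data and the pilot move the evidence by $O(\sqrt M)$ in expected norm. After a correct guess, the increment of the batch has mean $Mx^y+O(1)$ and covariance $O(M)$. A wrong guess contributes $O(Me^{-\beta\sqrt M})$ to both the expected distance and the expected cost. Hence $V_y=O(\sqrt M)$, and the cost so far is at most $\kappa_yM+O(\sqrt M)$. Now apply Lemma~\ref{lem:complete}.

\textbf{Upper bound in part 3.} Put $M=\log(1/\eps)$. In group $z$, let $a_j$ minimize $c_a/D_{a,j}$. Take measurement $a_j$ whenever $j$ is the currently more likely label, and stop once the evidence has absolute value at least $M$. Work under $\PP^z_y$, and write $L_t=L^y_t$.

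We have $\E e^{-L_0/2}\le1$. By Property~\ref{p:mart} and~\eqref{eq:bhat}, $\PP(N\ge t,\ L_t\le v)\le e^{v/2-\beta t}$. Taking $v=M$ shows that $\E N<\infty$. Taking $v=0$ shows that measurements other than $a_y$ are used $O(1)$ times in expectation. The same bound, started at the first visit to an interval of length one, shows that the expected number of visits to that interval is at most $C_4=\sum_{t\ge0}e^{1/2-\beta t}$. Splitting according to the distance below $M$ before each step gives
\[
\E(L_N-M)^+\le\E L_0^++C_4\sum_{i\ge0}\max_a\E(\xi^y_a-i)^+=O(1).
\]
On $\{L_N\le-M\}$ we have $|L_N-M|\le2L_N^-$. Also $\E e^{-L_N}=1$ gives $\PP(L_N\le-v)\le e^{-v}$, so $\E L_N^-\le1$. Therefore $\E|L_N-M|=O(1)$. By~\eqref{eq:wald}, $\E N_{a_y}\le M/D_{a_y,y}+O(1)$. Lemma~\ref{lem:complete} with $\tau_y=M$ adds only $O(1)$ to the cost. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

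Fix $y$ and a set $S\subset\cA$ that intersects every menu. Consider the smooth map
\[
(D,w)\mapsto\sum_{a\in S}w_ab_{a,y}\in\cG,\qquad w\in(0,\infty)^S .
\]
Its derivative in $D$ is onto $\cG$. By the parametric transversality theorem~\cite{gp}, for almost every $D$ its derivative in $w$ is onto at every zero. That is, if a zero exists, the vectors $(b_{a,y})_{a\in S}$ span $\cG$. Discard the exceptional tables for the finitely many pairs $(y,S)$.

Suppose that the cones meet at $y$, and take $w$ as in Property~\ref{p:cones}. Its support $S$ intersects every menu, so every vector of $\cG$ is a linear combination of $(b_{a,y})_{a\in S}$. Adding a large multiple of $w$ makes the coefficients nonnegative. Hence the cones meet robustly. Finally, if they meet robustly, the $b_{a,y}$ span $\cG$ and are linearly dependent. So $|\cA|>\dim\cG=(m-1)(k-1)$. \qed

\section{Appendix to Section~\ref{sec:limit}}
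\label{app:limit}

We prove Theorem~\ref{thm:limit} in three parts. By (A3), each $I_{z,y}$ is continuous. It is also nonnegative and positively homogeneous. Put $J_y=\max_zI_{z,y}$.

\subsection{When the Exponent Vanishes}

We claim that $I_{z,y}(x)=0$ if and only if $x\in K_{z,y}$. For $u\in\Omega_{z,y}$, Jensen's inequality gives $u\cdot D_{a,y}\le\Lambda_{a,y}(u)\le0$. So $I_{z,y}$ vanishes on the cone. If $x\notin K_{z,y}$, there is $v$ with $v\cdot x>0$ and $v\cdot D_{a,y}\le0$ for all $a\in\cA_z$. Subtracting a small multiple of $\one$ from $v$ makes all these inequalities strict. A small positive multiple of the result lies in $\Omega_{z,y}$, so $I_{z,y}(x)>0$.

If the cones meet at $y$, a large multiple of a common vector shows that the minimum in~\eqref{eq:gamma} is $0$ for every $z$. Otherwise, $J_y>0$ on the unit sphere. By compactness, there are $c>0$ and finite sets $F^0_z\subset\Omega_{z,y}$ such that
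\begin{equation}
\label{eq:coercive}
J_y(x)\ge\max_z\max_{u\in F^0_z}u\cdot x\ge c|x|\qquad\text{for all }x .
\end{equation}
The minimum in~\eqref{eq:gamma} is then attained and positive. This proves the first assertion.

\subsection{Lower Bounds}

Assume $\gamma>0$, and let $(y,z)$ attain the maximum in~\eqref{eq:gamma}. The cones do not meet at $y$, so~\eqref{eq:coercive} holds. Take schemes with errors at most $\eps_i\to0$, and put $M_i=\log(1/\eps_i)$. Suppose that their disparities $\Delta^{(i)}$ satisfy $\Delta^{(i)}/M_i\to g<\infty$. It suffices to show that $g\ge\gamma$. Write $L=L^y$.

Fix finite sets $F_{z'}$ with $F^0_{z'}\subset F_{z'}\subset\Omega_{z',y}$. For $u\in F_{z'}$, Property~\ref{p:mart}, Fatou's lemma and (A3) give
\begin{equation}
\label{eq:mgf}
\E^{z'}_ye^{u\cdot L}\le\E^{z'}_ye^{u\cdot L_0}<\infty .
\end{equation}
Apply Markov's inequality in each group, and then the definition of disparity. For $t>0$ and a constant $C_F$ that does not depend on the scheme, we obtain
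\begin{equation}
\label{eq:bad}
\PP^z_y\Big(\max_{u\in F_z}u\cdot L>t\Big)\le C_Fe^{-t},\qquad
\PP^z_y\Big(\max_{u\in F_{z'}}u\cdot L>\Delta^{(i)}+t\Big)\le C_Fe^{-t}+\delta\quad(z'\ne z).
\end{equation}
A change of label also gives, for $j\ne y$,
\[
\PP^z_y(L_j<M_i-t)\le\PP^z_y(\hat Y\ne y)+e^{M_i-t}\,\PP^z_j(\hat Y=y)\le\eps_i+e^{-t}.
\]
Since $(m-1)\delta<1$, these probabilities sum to less than $1$ for a large fixed $t$ and all large $i$. So some value $\ell_i$ of $L$ avoids all these events. By~\eqref{eq:coercive}, the sequence $\ell_i/M_i$ is bounded. Its limit points lie in
\[
Q_F=\{x\ge\one:\ u\cdot x\le0\text{ for }u\in F_z,\ \ u\cdot x\le g\text{ for }u\in F_{z'},\ z'\ne z\}.
\]
The sets $Q_F$ are thus nonempty, and they are compact by~\eqref{eq:coercive}. Any finite intersection of them is again of this form. Hence they have a common point $x$. It satisfies $x\ge\one$, $I_{z,y}(x)=0$ and $J_y(x)\le g$. So $x\in K_{z,y}$ and $\gamma\le g$, which is the lower bound in part 1.

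For part 2, consider \emph{orthants}: sets that impose on each coordinate $j$ either $\ell_j\ge t_j$, or $\ell_j\le t_j$, or no condition. We use only thresholds that are not atoms of $L_j$ in any group. Given an orthant, let predicting $y$ cost $0$. In the three respective cases, let predicting $j$ have posterior expected cost
\[
\eta_y-e^{t_j}\eta_j,\qquad e^{t_j}\eta_j-\eta_y,\qquad\text{or}\qquad\textstyle\sum_i\eta_i=1 .
\]
These are linear in $\eta$, so they come from a cost matrix. Almost surely, its Bayes optimal classifiers predict $y$ exactly when $L$ is in the orthant.

Now let $\Delta^{(i)}$ instead be the least $\Delta\ge0$ such that $\PP^z_y(L\in O)\le e^\Delta\PP^{z'}_y(L\in O)$ for all such orthants $O$ and all $z'$. We have
\[
e^{u\cdot L}=\int_{(0,\infty)^d}\mathbb I\{e^{u_jL_j}\ge s_j\text{ for all }j\}\,ds,
\]
and for almost every $s$ the event is such an orthant or is empty. Hence $\E^z_ye^{u\cdot L}\le e^{\Delta^{(i)}}\E^{z'}_ye^{u\cdot L}$. Together with~\eqref{eq:mgf}, this gives~\eqref{eq:bad} with $\delta=0$. The argument above then shows that $\liminf\Delta^{(i)}/M_i\ge\gamma$ along every sequence of schemes, which proves part 2.

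\subsection{Upper Bound}

Fix $\alpha>1$, and put $M=\log(d/\eps)$ and $n=\alpha M$. For each $(y,z)$, let $x^{y,z}$ attain the minimum in~\eqref{eq:gamma}, and let $w^{y,z}$ be weights that represent it in $K_{z,y}$.

For each $z'$, let $u$ maximize $u\cdot x^{y,z}$ over the compact set $\Omega_{z',y}$. Then $u\cdot x^{y,z}\le\gamma$. Slater's condition holds by~\eqref{eq:bhat}. The Karush--Kuhn--Tucker conditions therefore give weights $\tilde w=\tilde w^{y,z,z'}\ge0$ with
\begin{equation}
\label{eq:kkt}
\sum_{a\in\cA_{z'}}\tilde w_a\nabla\Lambda_{a,y}(u)=x^{y,z},\qquad\tilde w_a\Lambda_{a,y}(u)=0\text{ for all }a\in\cA_{z'} .
\end{equation}

The policy of group $z$ has two branches.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item With probability $1-\delta/4$, run a pilot whose fixed length makes its error at most $\delta/4$. If it guesses $j$, take the batch with weights $w^{j,z}$ and size $n$.
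\item With probability $\delta/4$, pick a label $j$ and a group $z''$ uniformly at random. Take the batch with weights $\tilde w^{j,z'',z}$ and size $n$.
\end{itemize}
After the batch, stop at once if $L^{\hat Y}\ge M\one$. Otherwise, repeat a fixed measurement until this holds. The policy stops almost surely by the law of large numbers, and the error is at most $\eps$.

Fix $y,z,z'$, and write $x=x^{y,z}$ and $L=L^y$. Let $\Gamma_n=\cN(nx,n\Sigma)$ be the Gaussian that Property~\ref{p:clt} assigns to the weights $w^{y,z}$. Let $B_n$ be the ball of radius $R\sqrt n$ around $nx$, with $R$ fixed so that $\Gamma_n(B_n)\ge1-\delta/4$. For small $\eps$, we have $B_n\subset\{\ell\ge M\one\}$. An individual whose batch ends in $B_n$ therefore stops there. Apply Property~\ref{p:clt} to the law of the evidence after a correct pilot. Uniformly over Borel sets $S$,
\begin{equation}
\label{eq:main}
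\PP^z_y(L\in S)\le3\delta/4+\Gamma_n(S\cap B_n)+o(1).
\end{equation}

Let $\sigma$ be the law of $L$ under $\PP^{z'}_y$ after the given data and the batch with weights $\tilde w^{y,z,z'}$. With $u$ as in~\eqref{eq:kkt}, put $C_u=\E^{z'}_ye^{u\cdot L_0}$ and $\tilde\sigma(d\ell)=e^{u\cdot\ell}\sigma(d\ell)/C_u$. By the second equation in~\eqref{eq:kkt}, $\tilde\sigma$ is the probability law obtained by exponentially tilting $L_0$ and every increment. The tilted increments satisfy (A2), are square-integrable by (A3), and have means $\nabla\Lambda_{a,y}(u)$. By Property~\ref{p:clt} and the first equation in~\eqref{eq:kkt}, $\tilde\sigma$ is within $o(1)$ of $\cN(nx,n\tilde\Sigma)$ for a fixed nonsingular $\tilde\Sigma$.

On $B_n$, the ratio of the two Gaussian densities is bounded by a constant $C_5$. Therefore, uniformly in $S$,
\[
\Gamma_n(S\cap B_n)\le C_5\,\tilde\sigma(S\cap B_n)+o(1)\le C_5C_u\,e^{n\gamma+|u|R\sqrt n}\,\sigma(S\cap B_n)+o(1).
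\]
The second branch of group $z'$ gives $\PP^{z'}_y(L\in S)\ge\frac{\delta}{4km}\,\sigma(S\cap B_n)$. Substituting into~\eqref{eq:main}, we obtain for small $\eps$ that
\[
\PP^z_y(L\in S)\le e^{\alpha\gamma M+O(\sqrt M)}\,\PP^{z'}_y(L\in S)+\delta .
\]
Since $\alpha>1$ was arbitrary, this completes the proof of Theorem~\ref{thm:limit}. \qed

\end{document}
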